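# A short proof of link-wise stability conditions for networked systems with uncertain links

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the link-wise robust stability result of Mariano and Cantoni. The setting is a network of stable linear agents on any simple graph without isolated vertices, joined by stable and possibly nonlinear links. As in the original result, the network with ideal links is assumed stable, and well-posedness and an integral quadratic constraint on the link error are assumed along the path from ideal to actual links. One quadratic inequality per edge then implies stability. The proof consists of a substitution, a sum over edges, and two norm estimates, and it invokes no other stability theorem.

## I. Introduction

The stability of a large network is most usefully certified by tests that each involve a few components. Input-output tests for interconnected systems go back at least to [1], [2], and scalable criteria for heterogeneous networks can be found in [3]–[5].

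This note concerns the certificate of Mariano and Cantoni [6] for networks whose links deviate from unity gain. It comprises one integral quadratic constraint (IQC) per edge. The derivation in [6] has several stages:

- Two inversion lemmas and a loop transformation relate the network to an auxiliary feedback loop.
- The IQC theorem of Megretski and Rantzer [7] is applied to that loop.
- A coprime factorization restores structure to the resulting condition.
- A decomposition lemma, adapted from [5], is applied after checking its hypotheses.

The subsequent paper [8] recalls these results and develops neighbourhood conditions by the same route.

Two observations shorten the argument. First, the variable of the coprime factorization can be taken to be the vector of agent inputs. The network and the auxiliary loop are then instances of one equation in this variable, which makes the inversion lemmas and the conversion between IQCs unnecessary. Second, every edge condition is the same linear expression, evaluated at the coordinate projection for that edge. The projections sum to the identity, so no decomposition lemma is needed. The hypotheses are those of [6], including the well-posedness required there for the application of [7].

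The model and the conditions are due to [6], and the idea of adding local IQCs is taken from [5], [6]. The two norm estimates are the separation and continuation steps of Megretski and Rantzer [7], [9]; see also [10], [11]. They are proved here in full, directly for the network equation, where they also give an explicit gain bound. No cited result is used in any proof.

Notation is fixed in Section II, and the network is reduced to one equation in Section III. The norm estimates are in Section IV, and the main result is in Section V. Section VI concludes. An example in the Appendix, which the proof does not rely on, shows that the well-posedness hypothesis cannot be omitted for nonlinear links.

## II. Preliminaries

### A. Basic notation

The identity is written $I$, the direct sum $\oplus$, and the Hilbert adjoint $(\cdot)^*$. A matrix is identified with the map that applies it pointwise in time. For bounded self-adjoint operators, $A\preceq B$ means $\langle x,Ax\rangle\le\langle x,Bx\rangle$ for all $x$.

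### B. Signals and systems

Let $\mathbf L_2$ be the real Hilbert space of square integrable vector signals on $[0,\infty)$, with norm $\|\cdot\|_2$, and let $\mathbf L_{2e}$ be the space of locally square integrable ones. Dimensions are left to the context. Write $\pi_\tau$ for truncation to $[0,\tau)$, and $\|x\|_\tau:=\|\pi_\tau x\|_2$ for the norm on the finite horizon $\tau$.

A *system* is a map $S:\mathbf L_{2e}\to\mathbf L_{2e}$ that fixes $0$ and is causal, i.e., $\pi_\tau S(x)=\pi_\tau S(\pi_\tau x)$ for all $x$ and $\tau$. It is *stable* if it maps $\mathbf L_2$ into $\mathbf L_2$ with finite gain $\|S\|:=\sup_{0\ne x\in\mathbf L_2}\|S(x)\|_2/\|x\|_2$. By causality, a stable system satisfies

$$\|S(x)\|_\tau\le\|S\|\,\|x\|_\tau\qquad\text{for all }x\in\mathbf L_{2e},\ \tau\geq 0. \tag{1}$$

A set of equations is *well-posed* if every input in $\mathbf L_{2e}$ gives exactly one solution in $\mathbf L_{2e}$, and the solution map is causal. It is *stable* if this map is, moreover, a stable system. The feedback interconnection $[\![G,\Delta]\!]$ refers to the equations

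$$y=G(u)+d_y,\qquad u=\Delta(y)+d_u, \tag{2}$$

with input $(d_y,d_u)$ and solution $(y,u)$.

### C. Graphs

Fix a simple undirected graph with vertices $1,\dots,n$, of degrees $m_i\ge1$, and edges numbered $1,\dots,m$. Each edge $\{i,j\}$ has two *ports*: $(i,j)$ at vertex $i$, and $(j,i)$ at vertex $j$. The $2m$ ports, grouped by vertex, index the coordinates of $\mathbb R^{2m}$.

Let $P=P^*=P^{-1}$ exchange the two ports of every edge, and put $L:=I-P$. Let $Q_k$ be the orthogonal projection onto the two coordinates of edge $k$. Then

$$\sum_{k=1}^m Q_k=I,\qquad L_k:=LQ_k=Q_kL. \tag{3}$$

In [6], $L$ is the sub-system graph Laplacian, $L_k$ is its $k$-th summand, and $Q_k$ is denoted by $\widehat B_k$.

## III. Networked system model

Agent $i$ is a stable linear system $H_i$ with one output, and one input for each of its $m_i$ ports. The link from $i$ to a neighbour $j$ is a stable scalar system $R_{(i,j)}$, which need not be linear or time-invariant. Let $H:=\bigoplus_i H_i$ and $R:=\bigoplus_{(i,j)}R_{(i,j)}$, and let $T$ copy each agent output to its ports: $(Ty)_{(i,j)}:=y_i$. The network is $[\![P,R\circ T\circ H]\!]$, that is,

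$$v=Pw+d_v,\qquad w=R(THv)+d_w. \tag{4}$$

Define the stable systems

$$\Delta:=(R-I)\circ T,\qquad M:=P-TH.$$

The first equation in (4) says that $w=P(v-d_v)$. Substituting this into the second gives

$$Mv=\Delta(Hv)+d,\qquad d=d_w+Pd_v. \tag{5}$$

Every $d$ arises in this way, and $w$ is a stable function of $(v,d_v)$. So the network is stable if, and only if, (5) is stable as an equation for $v$ with input $d$.

**Assumption 1.** The network (4) is stable when $R=I$.

For $R=I$, equation (5) reads $Mv=d$. Assumption 1 therefore says that $M$ has a stable inverse. The auxiliary loop of [6] is $[\![G,\Delta]\!]$, with $G:=HM^{-1}$. To treat it together with the network, consider for $\alpha\in[0,1]$ the equation

$$Mv=\alpha\Delta(Hv+e)+d, \tag{6}$$

with input $(e,d)$ and unknown $v$. The last sentence of the next result is [6, Theorem 2].

**Theorem 1.** *Under Assumption 1, $[\![G,\alpha\Delta]\!]$ is well-posed (resp. stable) if, and only if, (6) is well-posed (resp. stable). Stability of $[\![G,\Delta]\!]$ implies stability of the network, and the converse holds when $\Delta$ is linear.*

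*Proof.* With $u=Mv$ and $(d_y,d_u)=(e,d)$, the equations of $[\![G,\alpha\Delta]\!]$ become $y=Hv+e$ and (6). The first claim follows because $H$, $M$ and $M^{-1}$ are stable. The network equation (5) is (6) with $\alpha=1$ and $e=0$. If $\Delta$ is linear, then (6) with $\alpha=1$ is in turn (5) with input $d+\Delta e$. ∎

## IV. Robust stability analysis

The link error is described by a bounded self-adjoint operator on $\mathbf L_2$, and its quadratic form:

$$\Phi=\begin{bmatrix}\Phi_1&\Phi_2\\ \Phi_2^*&\Phi_3\end{bmatrix},\qquad q(y,u):=\langle(y,u),\Phi(y,u)\rangle.$$

Neither causality nor time-invariance is required of $\Phi$. In [6], it is assembled from one IQC per agent, so that $\Phi_1,\Phi_2,\Phi_3$ are block diagonal by agent. This structure makes the conditions of Section V local, but the proofs do not use it.

**Assumption 2.** $q(y,\alpha\Delta(y))\ge0$ for all $y\in\mathbf L_2$ and $\alpha\in[0,1]$.

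**Assumption 3.** $[\![G,\alpha\Delta]\!]$ is well-posed for all $\alpha\in[0,1]$.

Assumption 3 enters [6] as a hypothesis of Theorem 1 there, from which the stability conclusion is drawn.

**Lemma 1.** *Under Assumptions 1–3, suppose that for some $\epsilon>0$,*

$$q(Hz,Mz)\le-\epsilon\|z\|_2^2\qquad\text{for all }z\in\mathbf L_2. \tag{7}$$

*Then (6) with $\alpha=1$ is stable, with gain at most*

$$c:=\max\{1,\ (1+2\nu)\|\Phi\|/\epsilon\},\qquad \nu:=\|H\|+\|M\|. \tag{8}$$

*Proof.* By Assumption 3 and Theorem 1, equation (6) has a causal solution map $S_\alpha:(e,d)\mapsto v$ for each $\alpha\in[0,1]$.

*Solutions in $\mathbf L_2$ obey the bound.* Suppose that $f=(e,d)$ and $v=S_\alpha(f)$ both lie in $\mathbf L_2$. Put $b:=(Hv,Mv)$ and $a:=b+(e,-d)$. By (6), $a=(y,\alpha\Delta(y))$ with $y=Hv+e$, so $q(a)\ge0$. With (7), this gives

$$\epsilon\|v\|_2^2\le q(a)-q(b)=\langle a-b,\Phi(a+b)\rangle\le\|\Phi\|\,\|f\|_2\,\big(\|f\|_2+2\nu\|v\|_2\big).$$

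Either $\|v\|_2\le\|f\|_2$, or the right side is at most $(1+2\nu)\|\Phi\|\,\|f\|_2\|v\|_2$. In both cases, $\|v\|_2\le c\|f\|_2$.

*Solutions stay in $\mathbf L_2$.* Call $\alpha$ *good* if $S_\alpha$ maps $\mathbf L_2$ into $\mathbf L_2$. In that case $S_\alpha$ is stable with $\|S_\alpha\|\le c$, by the preceding paragraph. The value $0$ is good, since $S_0(e,d)=M^{-1}d$.

Let $\alpha$ be good, and let $\beta\in[0,1]$ satisfy $c\,\|\Delta\|\,\|H\|\,|\beta-\alpha|\le\frac12$. Given $f=(e,d)\in\mathbf L_2$, put $v:=S_\beta(f)\in\mathbf L_{2e}$. Then $v$ also solves (6) at $\alpha$, with a modified input:

$$v=S_\alpha\big(e,\ d+(\beta-\alpha)\Delta(Hv+e)\big). \tag{9}$$

By (1), for every $\tau$,

$$\|v\|_\tau\le c\|f\|_2+c\|\Delta\|\,\|e\|_2+\tfrac12\|v\|_\tau.$$

Since $\|v\|_\tau$ is finite, it is bounded independently of $\tau$. Hence $v\in\mathbf L_2$, and $\beta$ is good. The permitted step length does not depend on $\alpha$, so finitely many steps show that $1$ is good. ∎

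## V. Main result: Decentralized conditions

The conditions of [6] are expressed in terms of $F:=I-TH$ and

$$\begin{aligned}
\Xi_1&:=H^*\Phi_1H+H^*\Phi_2F+F^*\Phi_2^*H+F^*\Phi_3F,\\
\Xi_2&:=-H^*\Phi_2-F^*\Phi_3,\qquad\qquad \Xi_3:=\Phi_3.
\end{aligned}$$

Since $(Hz,Mz)=(Hz,Fz)-(0,Lz)$, expanding $q$ gives

$$q(Hz,Mz)=\langle z,\Xi_1z\rangle+2\langle z,\Xi_2Lz\rangle+\langle Lz,\Xi_3Lz\rangle. \tag{10}$$

Thus (7) is the global certificate [6, (14)].

Let $D$ be any bounded self-adjoint operator that is diagonal, in that it acts on each port separately, and satisfies $\Xi_3\preceq D$. Equivalently, $\Xi_3=D+E$ with $E\preceq0$, as in [6]. One choice is $D=\|\Xi_3\|I$.

Part (i) below is [6, Proposition 1]. Part (ii) is the stability conclusion of [6], with a gain bound added.

**Theorem 2.** *For each edge $k$, let*

$$X_k:=\tfrac12(Q_k\Xi_1+\Xi_1Q_k),\qquad Y_k:=\Xi_2Q_k,\qquad Z_k:=Q_kDQ_k,$$

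*and suppose there is $\epsilon_k>0$ such that, for all $z\in\mathbf L_2$,*

$$\left\langle\begin{bmatrix}I\\L_k\end{bmatrix}z,\ \begin{bmatrix}X_k+\epsilon_kQ_k&Y_k\\Y_k^*&Z_k\end{bmatrix}\begin{bmatrix}I\\L_k\end{bmatrix}z\right\rangle\le0. \tag{11}$$

*Then the following hold.*

*(i) Inequality (7) is satisfied with $\epsilon=\min_k\epsilon_k$.*

*(ii) Under Assumptions 1–3, both $[\![G,\Delta]\!]$ and the network $[\![P,R\circ T\circ H]\!]$ are stable. For inputs in $\mathbf L_2$, the solution of (4) satisfies $\|v\|_2\le c\,\|d_w+Pd_v\|_2$, with $c$ as in (8).*

*Proof.* The projection $Q_k$ commutes with $L$ and $D$, and $L_k=LQ_k$. Therefore,

$$\begin{aligned}
\langle z,X_kz\rangle&=\langle Q_kz,\Xi_1z\rangle,\\
\langle z,Y_kL_kz\rangle&=\langle Q_kz,L\Xi_2^*z\rangle,\\
\langle L_kz,Z_kL_kz\rangle&=\langle Q_kz,LDLz\rangle.
\end{aligned}$$

So with the single operator $\Omega:=\Xi_1+2L\Xi_2^*+LDL$, condition (11) reads

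$$\langle Q_kz,\Omega z\rangle\le-\epsilon_k\|Q_kz\|_2^2.$$

By (10), the inequality $\Xi_3\preceq D$, and (3),

$$q(Hz,Mz)\le\langle z,\Omega z\rangle=\sum_{k=1}^m\langle Q_kz,\Omega z\rangle\le-\epsilon\|z\|_2^2.$$

This is (i). Part (ii) follows from Lemma 1 and Theorem 1, the bound being the case $e=0$. ∎

**Remark 1.** When $\Phi$ is block diagonal by agent, so are $\Xi_1,\Xi_2,\Xi_3$, and (11) involves only the data of the two agents joined by edge $k$. The constant $c$ is then also bounded in terms of local data. Indeed, $\|\Phi\|$ and $\|H\|$ are maxima over agents, and $\|M\|\le1+\max_i\sqrt{m_i}\,\|H_i\|$. The bound involves neither the number of agents nor $\|M^{-1}\|$.

**Remark 2.** For linear $\Delta$, Assumption 3 can be omitted, because well-posedness propagates along with goodness in the proof of Lemma 1. It holds at $0$ by Assumption 1. If it holds at a good $\alpha$, then $S_\alpha$ is linear, and (6) at $\beta$ is equivalent to (9), that is, to

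$$(I-K)v=S_\alpha\big(e,\ d+(\beta-\alpha)\Delta e\big),\qquad Kv:=(\beta-\alpha)S_\alpha(0,\Delta Hv).$$

Here $\|K\|\le\frac12$. By (1), the series $\sum_{j\ge0}K^j$ converges on every finite horizon to a causal inverse of $I-K$, so (6) is well-posed at $\beta$. A related contraction argument is used in [11].

## VI. Conclusions

The link-wise stability result of [6] is proved under its original hypotheses, by working with a single equation in the agent inputs. The edge conditions add up to one quadratic inequality. This inequality bounds all square integrable solutions, and a finite-horizon estimate carries square integrability from the ideal links to the actual ones. Lemma 1 depends on the edge conditions only through (7), so it applies equally to other decompositions of that inequality, such as the one in [8].

## Appendix

**Assumption 3 cannot be omitted.** The following network satisfies Assumptions 1 and 2 and condition (11). The loop $[\![G,\alpha\Delta]\!]$ is well-posed at $\alpha=0$ and $\alpha=1$, yet the network is unstable.

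For $\rho\ge0$, define an involution of $\mathbb R$ by

$$s_\rho(x):=\begin{cases}\rho-x,&0\le x\le\rho,\\-\rho-x,&-\rho<x<0,\\x,&\text{otherwise.}\end{cases}$$

It satisfies $x\,s_\rho(x)\ge0$ and $\rho-|x|\le|s_\rho(x)|\le\rho+|x|$. Put $\Gamma(y)(t):=s_{2|y(t-1)|}(y(t))$, with $y(t):=0$ for $t<0$. Then $\Gamma$ is stable, and for $y\in\mathbf L_2$, both $\langle y,\Gamma(y)\rangle\ge0$ and $\|\Gamma(y)\|_2\ge2\|y\|_2-\|y\|_2=\|y\|_2$. Hence

$$\|(1-\alpha)y+\alpha\Gamma(y)\|_2^2\ge\tfrac12\|y\|_2^2,\qquad\alpha\in[0,1]. \tag{12}$$

The equation $\Gamma(y)=g$ has a unique causal solution, given on successive unit intervals by $y(t)=s_{2|y(t-1)|}(g(t))$. When $g$ is the indicator of $[0,1)$, this solution equals $2^j$ on $[j,j+1)$.

Take two agents and one edge, with $H_1=1$, $H_2=\frac12$, $R_{(1,2)}=2I-\Gamma$ and $R_{(2,1)}=I$. Then

$$M=\begin{bmatrix}-1&1\\1&-\frac12\end{bmatrix},\qquad\Delta=(I-\Gamma)\oplus0.$$

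The matrix $M$ is invertible, so Assumption 1 holds, as does well-posedness at $\alpha=0$. Let

$$q(y,u):=2\|y_1-u_1\|_2^2-\|y_1\|_2^2-9\|u_2\|_2^2.$$

Assumption 2 follows from (12). Moreover,

$$q(Hz,Mz)=-\|z_1\|_2^2-\|z_1-\tfrac12z_2\|_2^2,$$

so (7) holds for some $\epsilon>0$. This is also (11), with $Q_1=I$ and $D=\Phi_3=\operatorname{diag}(2,-9)$.

At $\alpha=1$, equation (6) reduces to

$$v_2=2(v_1-d_2),\qquad\Gamma(v_1+e_1)=e_1+d_1+2d_2,$$

which is well-posed. With $e=0$, $d_2=0$, and $d_1$ the indicator of $[0,1)$, the solution has $v_1\notin\mathbf L_2$. The network is therefore unstable. ∎
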